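# Universal dynamics of a null-space interior-point algorithm on problems with redundant equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence theory of the null-space interior-point algorithm of Liu and Yuan can be extended when some equality constraints are redundant. Our examples minimize $\frac12\|x\|^2$ over a hyperplane described by polynomial equations that satisfy a global error bound. The algorithm is run in exact arithmetic, with Cauchy or Newton range-space steps and the exact Hessian at the solution. It is proved that the iterates can follow any bounded trajectory of any polynomial vector field, up to a dilation and a change of time, while all step-sizes equal one and the penalty parameter stays fixed. For each $j$, there is a single polynomial problem on which every nonempty compact connected subset of $\Re^j$ is homeomorphic to the limit set of some run. None of these limit points is a Karush-Kuhn-Tucker point. In addition, for every $\gamma>0$ we give a problem in three variables on which the error decays like $k^{-1/\gamma}$ from an open set of starting points. Finally, for analytic equality constraints under second-order sufficiency, steps obeying the bounds of the algorithm can be superlinear at all points near a solution if and only if the Jacobian has constant rank there.

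**Key words:** Global and local convergence, null-space technique, redundant constraints, limit sets, lower bounds

## 1. Introduction

We consider the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ are smooth. Many methods split the search direction into a range-space step, which reduces the linearized constraint violation, and a null-space step, which reduces a model of the objective [6, 10, 12, 16]. Both steps are well defined even if the constraint gradients are linearly dependent.

Liu and Yuan [16] use this splitting in a line search interior-point algorithm and analyze it without assuming linear independence. Their global result (Theorem 4.9 of [16]) has two alternatives. Either the penalty parameter is bounded and all limit points are Karush-Kuhn-Tucker (KKT) points of the barrier problem, or some limit point is a Fritz-John point or an infeasible stationary point. For problem (1.1), the proof assigns a run to the first alternative when

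$$\|\nabla h(x^k)h(x^k)\|\ge\eta_0\|h(x^k)\|\quad\text{for all }k \tag{1.2}$$

with some $\eta_0>0$. Their local result (Theorem 6.4 of [16]) gives a superlinear step if one fixed set of constraints has maximal independent gradients both at the iterates and at the solution.

Two questions arise. Do the iterates converge when (1.2) holds and the data are polynomials? Can the rank assumption in the local result be weakened, for instance to an error bound? We answer both in the negative.

Three groups of earlier results are relevant. The first concerns convergence of whole sequences. Bounded iterates of descent methods converge on analytic functions under standard descent conditions (Absil, Mahony and Andrews [1]). Bolte and Pauwels [8] prove convergence of several SQP methods on semialgebraic problems under a constraint qualification. Particular nonconvergent sequences are known for BFGS on a polynomial (Dai [13]) and for the subgradient method (Ríos-Zertuche [18]).

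The second group concerns failures of Newton-type methods. These include convergence to nonstationary infeasible points [11, 20], slow convergence caused by critical multipliers [15], and KKT residuals that do not vanish [4]. Closest to our mechanism is the observation of Berahas, Shi and Zhou [7] that a small perturbation which raises the rank of the Jacobian can destroy the null-space step. It is also known that limits of approximate KKT points need not be KKT points without a cone-continuity condition [3].

The third group concerns universality. Potential wells [19] and learning dynamics in games [2] can reproduce very general flows. Bournez and Pouly [9] construct one polynomial differential equation whose solutions approximate all continuous functions.

A single non-KKT limit is easy to produce by the rank mechanism just mentioned. We show that the same mechanism can produce essentially any behavior, even when the objective is $\frac12\|x\|^2$, the feasible set is a hyperplane, and (1.2) holds everywhere. With the identity as Hessian approximation, and with Cauchy or Newton range-space steps among others, we prove the following.

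* For every polynomial vector field, there is a problem on which all runs from an open set are asymptotic to trajectories of that field in a ball, after a change of time. Every trajectory that stays in a compact subset of the ball occurs (Theorem 4.3).
* On one fixed problem, every continuum in $\Re^j$ occurs as a limit set up to homeomorphism, and convergent runs can be arbitrarily slow (Theorem 5.3).
* Convergence to the solution itself can have the rate $k^{-1/\gamma}$ for any $\gamma>0$, with three variables and two constraints (Theorem 6.1).

We also prove that constant rank is necessary for uniformly superlinear steps on *every* problem with analytic equality constraints that satisfies second-order sufficiency (Theorem 6.3). This holds for all Hessian approximations and range-space steps that obey the bounds of [16]. To our knowledge, neither this necessity result nor universality of a null-space method has been shown before.

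The disjunction in Theorem 4.9 of [16] remains true on our examples, but only because every feasible point is a Fritz-John point. The examples do refute the deduction of KKT limit points from (1.2) in its proof, and the finite termination asserted in Theorem 5.2 of [16].

Section 2 describes the steps and our family of problems. Section 3 reduces the algorithm on this family to a perturbed projection. The simulation theorem is proved in Section 4. Section 5 treats the universal problem and the overall algorithm, Section 6 treats local convergence, and Section 7 concludes.

Norms are Euclidean. We write $a'$ for the Jacobian of a map $a$, and $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$. The *limit set* of a sequence is its set of limit points. A *continuum* is a nonempty compact connected set.

## 2. The null-space step

At a point $x$, let $r=h(x)$, $R=\nabla h(x)\in\Re^{n\times m}$ and $q=\nabla f(x)$.

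**2.1. The range-space step.** For a step $d_p$, put $\mathrm{pred}=\|r\|-\|r+R^Td_p\|$. The conditions imposed in [16] are

$$\mathrm{pred}\ge\kappa_1\|Rr\|^2/\|r\|,\qquad \|d_p\|\le\kappa_2\|Rr\|, \tag{2.1}$$

with constants $\kappa_1,\kappa_2>0$.

The Cauchy step is $d^C=-\alpha^cRr$, where $\alpha^c$ minimizes $\|r-\alpha R^TRr\|$ over $[0,1]$. The Newton step is $d^N=-(R^T)^\dagger r$, where $\dagger$ denotes the pseudoinverse. We call $d_p$ *standard* if

$$\|r+R^Td_p\|\le\|r+R^Td^C\|,\qquad\|d_p\|\le\|d^N\|. \tag{2.2}$$

The Newton step is clearly standard. For the Cauchy step, let $g=Rr=-RR^Td^N\neq0$. Then

$$\|g\|^4\le\|R^Tg\|^2\|R^Td^N\|^2\le\|R^Tg\|^2\|g\|\|d^N\|.$$

Since $\alpha^c\le\|g\|^2/\|R^Tg\|^2$, the Cauchy step is standard. By convexity, so are the dogleg steps between $d^C$ and $d^N$.

The Cauchy decrease estimate (Lemma 2.1 of [16]) shows that, if $Rr\ne0$, every standard step satisfies

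$$\mathrm{pred}\ge\tfrac12\min\{1,\|R\|^{-2}\}\,\|Rr\|^2/\|r\|. \tag{2.3}$$

**2.2. The search direction.** Given a symmetric matrix $B$ that is positive definite on the null space of $R^T$, the direction $d$ and a multiplier $\lambda$ are defined by

$$Bd+R\lambda=-q,\qquad R^Td=R^Td_p. \tag{2.4}$$

**2.3. On redundant descriptions of a hyperplane.** Write $x=(z,e)\in\Re^{n-1}\times\Re$, and let $\psi(e)=e+e^3$. For a polynomial map $a:\Re^{n-1}\to\Re^{m-1}$, consider

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad\psi(e)=0,\quad\psi(e)a(z)=0. \tag{2.5}$$

Thus $h(x)=\psi(e)A(z)$ with $A=(1,a)$, and

$$R^Td=\psi'(e)d_eA(z)+\psi(e)\,(0,a'(z)d_z). \tag{2.6}$$

The feasible set is $\{e=0\}$. On it, the range of $R$ is the $e$-axis, so the solution $x^*=0$ is the only KKT point. With the multiplier $v^*=0$, the Hessian of the Lagrangian at $x^*$ is $I$. **For problem (2.5) we always take $B=I$.**

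The last component of $Rr$ is $\psi\psi'\|A\|^2$. Hence

$$\|Rr\|\ge\|r\|\ge|e|\quad\text{for all }x. \tag{2.7}$$

So (1.2) holds with $\eta_0=1$, and $\|r\|$ bounds the distance to the feasible set.

Let $e\ne0$. By (2.6), the null space of $R^T$ is $\ker a'(z)\times\{0\}$, and $d^N=(0,-\psi(e)/\psi'(e))$. Every standard step therefore satisfies

$$\|d_p\|\le|e|\,\frac{1+e^2}{1+3e^2}<|e|\le\min\{\|r\|,\|x\|\}. \tag{2.8}$$

Let $\Pi(z)$ be the orthogonal projector onto $\ker a'(z)$. The solution of (2.4) is the orthogonal sum

$$d=d_t+d_n,\qquad d_t=(-\Pi(z)z,\,0), \tag{2.9}$$

where $d_n$ is the projection of $d_p$ onto the range of $R$. The map $a$ has no effect on the feasible set, but it determines $d_t$ at every infeasible point.

## 3. The inner algorithm

Without inequality constraints, the slack variables and barrier terms of [16] are absent. The inner algorithm, with the penalty update recommended there, takes the following form.

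**Algorithm 3.1** *(The algorithm of [16] for problem (1.1))*

*Step 1.* Choose $x^0$, $\rho_0>0$, $\sigma\in(0,\frac12)$ and $\tau\in(0,1)$. Set $v^0=0$ and $k=0$.

*Step 2.* Stop if $R_kr^k=0$ and $r^k\ne0$.

*Step 3.* Choose $d_p^k$ satisfying (2.1), and compute $d^k$ and $\lambda^k$ from (2.4).

*Step 4.* Keep $\rho_{k+1}=\rho_k$ if this value satisfies

$$(q^k)^Td^k+\tfrac12(d^k-d_p^k)^TB_k(d^k-d_p^k)\le\tau\rho_{k+1}\mathrm{pred}_k. \tag{3.1}$$

Otherwise increase it so that (3.1) holds.

*Step 5.* With $\phi=f+\rho_{k+1}\|h\|$, find the largest $\alpha_k\in(0,1]$ such that

$$\phi(x^k+\alpha_kd^k)-\phi(x^k)\le\sigma\alpha_k\big[(q^k)^Td^k-\rho_{k+1}\mathrm{pred}_k\big]. \tag{3.2}$$

*Step 6.* Set $x^{k+1}=x^k+\alpha_kd^k$ and $v^{k+1}=\lambda^k$. Stop at a KKT point. Otherwise increase $k$ by one and return to Step 2.

From now on $\rho_0$, $\sigma$ and $\tau$ are arbitrary but fixed. We define

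$$\Delta=\tfrac14\min\big\{1,\ \rho_0\min\{\tau,\tfrac12-\sigma\}/16\big\}. \tag{3.3}$$

The first lemma shows that the line search and the penalty update are inactive in the region we shall use.

**Lemma 3.2** *For every polynomial map $a$ there is an $\epsilon_a>0$ with the following property. Suppose that Algorithm 3.1 is applied to (2.5), that $\rho_k=\rho_0$, and that*

$$\|x^k\|\le4\Delta,\quad\|a(z^k)\|\le1,\quad0<\|r^k\|\le\epsilon_a,\quad\|\Pi(z^k)z^k\|\le\epsilon_a.$$

*Then every standard step satisfies (2.1) with $\kappa_1=1/8$ and $\kappa_2=1$. With any such step, the algorithm does not stop in iteration $k$, it takes $\rho_{k+1}=\rho_0$ and $\alpha_k=1$, and*

$$\|z^{k+1}-(z^k-\Pi(z^k)z^k)\|\le\|r^k\|,\qquad0<\|r^{k+1}\|\le\tfrac{15}{16}\|r^k\|. \tag{3.4}$$

*Proof.* We omit the index $k$. By (2.6), $\|R\|\le\sqrt2+O(\epsilon_a)\le2$. Thus (2.3), (2.7) and (2.8) give (2.1) and $\mathrm{pred}\ge\|r\|/8$. By (3.3),

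$$2\|x\|\|r\|\le\rho_0\min\{\tau,\tfrac12-\sigma\}\,\mathrm{pred}. \tag{3.5}$$

From (2.8) and (2.9) we obtain

$$q^Td\le-\|d_t\|^2+\|x\|\|r\|,\qquad\tfrac12\|d-d_p\|^2\le\|d_t\|^2+\|x\|\|r\|.$$

Adding these inequalities and using (3.5) proves (3.1) with $\rho_{k+1}=\rho_0$.

Since $|d_e|<|e|$, expanding the product $\psi(e+d_e)A(z+d_z)$ gives

$$\|h(x+d)-r-R^Td\|=O(e^2+|e|\|d_z\|)=O(\epsilon_a\|r\|).$$

For small $\epsilon_a$ this is at most $\mathrm{pred}/2$. Hence

$$\|h(x+d)\|\le\|r\|-\mathrm{pred}/2\le\tfrac{15}{16}\|r\|.$$

At $\alpha=1$, the left side of (3.2) minus its right side is therefore at most

$$(1-\sigma)q^Td+\tfrac12\|d\|^2-(\tfrac12-\sigma)\rho_0\mathrm{pred}
\le-(\tfrac12-\sigma)\|d_t\|^2+2\|x\|\|r\|-(\tfrac12-\sigma)\rho_0\mathrm{pred}.$$

This is nonpositive by (3.5), so the unit step is taken.

The first part of (3.4) follows from $\|d_n\|\le\|r\|$. The new point is infeasible because $|d_e|<|e|$. Together with (2.7), this excludes both stops. □

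We next construct a slowly decaying iteration in the plane, which will serve as a clock. For $\gamma>0$ and $y\in\Re^2$ with $y_1>0$, define

$$s(y)=(y_1^2-y_2^2)^2+\gamma y_2^4,\qquad t(y)=y_2/y_1,\qquad\nu(y)=y_1|t(y)|^5. \tag{3.6}$$

Let $T(y)$ be the orthogonal projection of $y$ onto the line spanned by $\nabla s(y)$. When $a=s$, this is $y-\Pi(y)y$. We write $s_k$, $t_k$ and $\nu_k$ for the values at $y^k$.

**Lemma 3.3** *There is a $\bar t\in(0,1)$, depending only on $\gamma$, with the following property. Let a finite or infinite sequence satisfy $y_1^0>0$, $0<|t_0|<\bar t$ and $\|y^{k+1}-T(y^k)\|\le\nu_k$. Then:*

*(1) $y_1^k$ and $|t_k|$ are positive and decreasing, $\|T(y^k)-y^k\|\le3y_1^k|t_k|$, and $\nu_{k+1}\ge\frac{15}{16}\nu_k$;*

*(2) $t_k^{-2}\ge\gamma k$ and $7t_k^2\le\ln(s_k/s_{k+1})\le9t_k^2$;*

*(3) the ratio $K_k=t_k^2/(y_1^k)^\gamma$ lies in $[K_0/2,\,2K_0]$;*

*(4) if the sequence is infinite, $k^{1/\gamma}\|y^k\|$ has a finite positive limit.*

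*Proof.* We have $\nabla s=4y_1^3\big(1-t^2,\,-t(1-t^2-\gamma t^2)\big)$. Hence

$$T(y)=y_1\frac{1+t\hat t}{1+\hat t^2}\,(1,\hat t),\qquad\hat t=-t\Big(1-\frac{\gamma t^2}{1-t^2}\Big).$$

In particular, $\|T(y)-y\|=2y_1|t|(1+O(t^2))$. Allowing for a perturbation of norm at most $y_1|t|^5$, we obtain

$$y_1^{k+1}=y_1^k\big(1-2t_k^2+O(t_k^4)\big),\qquad t_{k+1}=-t_k\big(1-\gamma t_k^2+O(t_k^4)\big). \tag{3.7}$$

For small $\bar t$, item (1) follows by induction.

Since $s=y_1^4(1-2t^2+(1+\gamma)t^4)$, (3.7) also gives

$$t_{k+1}^{-2}=t_k^{-2}+2\gamma+O(t_k^2),\quad\ln\frac{s_k}{s_{k+1}}=8t_k^2+O(t_k^4),\quad\frac{K_{k+1}}{K_k}=1+O(t_k^4).$$

Thus $t_k^{-2}\ge t_0^{-2}+\gamma k$, and item (2) holds. Moreover, $\sum_kt_k^4=O(t_0^2)$, which proves item (3). For an infinite sequence, $K_k$ has a positive limit and $kt_k^2\to1/(2\gamma)$. This proves item (4). □

## 4. The global behavior

Let $V$ be a polynomial vector field on $\Re^\ell$, and let $D=\{\xi\in\Re^\ell:\|\xi\|<\Delta\}$. Put

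$$W(\xi)=\kappa_V(\Delta^2-\|\xi\|^2)V(\xi),\qquad b(\xi)=W(\xi)-\xi, \tag{4.1}$$

where $\kappa_V>0$ is so small that $W$ is $\frac14$-Lipschitz on the closure of $D$.

The field equal to $W$ on $D$ and to zero elsewhere is $\frac14$-Lipschitz on $\Re^\ell$. Let $\Phi_\theta$, $\theta\in\Re$, be its flow. Then $\Phi_\theta(D)=D$, and $\Phi_\theta$ has Lipschitz constant at most $\exp(|\theta|/4)$. We write $\Omega(\xi)$ for the set of limit points of $\Phi_\theta(\xi)$ as $\theta\to\infty$.

A forward trajectory of $V$ that stays in a compact subset of $D$ is a forward trajectory of $\Phi$ after a change of time. Every bounded trajectory of a polynomial field can be put in this position by a dilation.

We now choose the redundant constraints. Let

$$z=(y,\hat z),\qquad y\in\Re^2,\qquad\hat z=(\xi,w,\zeta)\in\Re^\ell\times\Re^\ell\times\Re.$$

Take $s=s(y)$ from (3.6) with $\gamma=16$, and define the polynomial map

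$$a(z)=(s,u,E),\qquad u=w-s\,b(\xi),\qquad E=\|\hat z\|^2-\|s\xi-u\|^2. \tag{4.2}$$

Problem (2.5) then has $2\ell+4$ variables and $\ell+3$ constraints. We also use the quotient

$$p=u/s.$$

Each component of $a$ has one role. The component $s$ decreases slowly, by Lemma 3.3. The component $u$ converts each decrease of $s$ into an approximate Euler step of $W$ for $p$. The component $E$ makes $\xi$ follow $p$ on a faster time scale.

For $\eta>0$, let $\mathcal Z_\eta$ be the set of $z$ satisfying

$$0<y_1\le\eta,\quad\tfrac12\le\frac{t^2}{y_1^{16}}\le4,\quad p\in D,\quad\|\xi-p\|\le s,\quad\zeta>0,\quad\big|\|\hat z\|-3\Delta\big|\le\frac\Delta4. \tag{4.3}$$

In this section, the constants in $O(\cdot)$ and $\asymp$ depend only on $W$ and $\Delta$, and $\eta$ is sufficiently small. On $\mathcal Z_\eta$ we have

$$s\asymp y_1^4,\qquad t^2\asymp s^4,\qquad\nu=O(s^{10}),\qquad w=s(p+b(\xi))=O(s). \tag{4.4}$$

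**Lemma 4.1** *Let $z\in\mathcal Z_\eta$. Then $\|z\|\le7\Delta/2$, $\|a(z)\|\le1$ and $\zeta\ge2\Delta$, and $a'(z)$ has a right inverse of norm $O(1/s)$. Define*

$$g=\frac{s^2(\xi-p)-\xi-s\,b'(\xi)^Tw}{\zeta},\qquad L=\begin{bmatrix}I\\ s\,b'(\xi)\\ g^T\end{bmatrix},\qquad G=L^TL.$$

*Then $I\preceq G\preceq2I$, $\|\Pi(z)z\|=O(s^2)$, and*

$$z-\Pi(z)z=(T(y),\ \hat z+L\chi),\qquad\chi=-s^2G^{-1}(\xi-p). \tag{4.5}$$

*Proof.* The first three bounds follow from (4.3), (4.4) and $\Delta\le1/4$. Indeed, $|E|\le(13/16)^2+O(s^4)$ and $\zeta^2\ge(11\Delta/4)^2-\Delta^2-O(s)$.

Restrict $a'(z)$ to the unit direction of $\nabla s$ and to the variables $w$ and $\zeta$. The result is a bounded square block triangular matrix with diagonal blocks $\|\nabla s\|$, $I$ and $2\zeta$. By homogeneity, $\|\nabla s\|\ge4s/\|y\|\ge s$. This gives the right inverse.

A vector $(d_y,\hat d)$, with $\hat d=(d_\xi,d_w,d_\zeta)$, lies in $\ker a'(z)$ exactly when

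$$\nabla s^Td_y=0,\qquad d_w=s\,b'(\xi)d_\xi,\qquad\hat z^T\hat d=s^2(\xi-p)^Td_\xi.$$

So the kernel is the product of $(\nabla s)^\perp$ and the range of $L$. The projection of $\hat z$ onto that range is $LG^{-1}L^T\hat z$, and $L^T\hat z=s^2(\xi-p)$. This proves (4.5).

Since $\|g\|\le\frac12+O(s)$, we have $I\preceq G\preceq2I$ and $\|\chi\|\le s^3$. Finally, $\|T(y)-y\|=O(s^2)$ by Lemma 3.3 and (4.4). □

**Lemma 4.2** *Let $z\in\mathcal Z_\eta$ and $\|z^+-(z-\Pi(z)z)\|\le\nu(y)$. Mark the values at $z^+$ by $+$, and put $\delta=\ln(s/s^+)$. Then $\delta\asymp s^4$, and*

$$p^+=\Phi_\delta(p)+O(\delta s),\quad\|\xi^+-p^+\|\le s^+,\quad\|\hat z^+\|=\|\hat z\|+O(\delta s),\quad\zeta^+>0. \tag{4.6}$$

*Proof.* Lemma 3.3(2) and (4.4) give $\delta\asymp s^4$. By (4.5),

$$\xi^+=\xi+\chi+O(s^{10}),\qquad w^+=w+s\,b'(\xi)\chi+O(s^{10}).$$

Since $\|\chi\|\le s^3$, Taylor's formula gives

$$u^+=w^+-s\,b(\xi^+)+(s-s^+)b(\xi^+)=u+(s-s^+)b(\xi^+)+O(s^7).$$

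Dividing by $s^+$, we get

$$p^+=p+(\exp\delta-1)\big(p+b(\xi^+)\big)+O(s^6).$$

Now $\|\xi^+-p\|\le2s$ and $p+b(p)=W(p)$. Hence

$$p^+=p+\delta W(p)+O(\delta s)=\Phi_\delta(p)+O(\delta s).$$

In particular $p^+-p=O(s^4)$, so

$$\xi^+-p^+=(I-s^2G^{-1})(\xi-p)+O(s^4).$$

The norm of this vector is at most $s-s^3/2+O(s^4)$. For small $\eta$, this is less than $s^+=s-O(s^5)$.

By orthogonality, $\|\hat z+L\chi\|^2=\|\hat z\|^2-\|L\chi\|^2$. Thus $\|\hat z^+\|-\|\hat z\|=O(s^6)=O(\delta s)$. Lastly, $\zeta^+\ge2\Delta-O(s^3)>0$. □

We can now state the simulation theorem.

**Theorem 4.3** *Let $V$ be a polynomial vector field, let $a$ be given by (4.1)–(4.2), and let $0<\epsilon<\Delta/2$. There is an open set $\mathcal U$ of starting points, whose projection onto the $\xi$-space is $\{\|\xi\|<\Delta-\epsilon\}$, such that the following hold for Algorithm 3.1 applied to (2.5) with $B_k=I$, any $x^0\in\mathcal U$ and any standard steps.*

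*(1) The run is infinite and bounded. For all $k$, (2.1) holds with $\kappa_1=1/8$ and $\kappa_2=1$, $R_k$ has full column rank, $\alpha_k=1$, $\rho_k=\rho_0$, and $\|r^{k+1}\|\le\frac{15}{16}\|r^k\|$.*

*(2) There are a point $\xi^*\in D$ with $\|\xi^*-\xi^0\|\le\epsilon$ and times $\theta_k\uparrow\infty$ with $\theta_{k+1}-\theta_k\to0$ such that*

$$\|\xi^k-\Phi_{\theta_k}(\xi^*)\|=O(k^{-1/8}). \tag{4.7}$$

*(3) For some $\Lambda\in[11\Delta/4,\,13\Delta/4]$, the limit set of $\{x^k\}$ is, in the coordinates $(y,\xi,w,\zeta,e)$,*

$$\Big\{\big(0,\ \xi,\ 0,\ \sqrt{\Lambda^2-\|\xi\|^2},\ 0\big):\ \xi\in\Omega(\xi^*)\Big\}. \tag{4.8}$$

*All these points are feasible, and none is a KKT point.*

*(4) Suppose in addition that each $d_p^k$ is a continuous function of $x^k$ on $\{e\ne0\}$, as the Cauchy and Newton steps are. Then every $\xi^*$ with $\|\xi^*\|<\Delta-2\epsilon$ occurs in (2) for some $x^0\in\mathcal U$.*

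*Proof.* Define $\mathcal U$ by the strict inequalities

$$0<y_1<\eta,\qquad1<t^2/y_1^{16}<2,\qquad\|\xi\|<\Delta-\epsilon,\qquad\|\xi-p\|<s,$$

$$\zeta>0,\qquad\big|\|\hat z\|-3\Delta\big|<s,\qquad0<\|h(x)\|<\nu(y).$$

To find points of $\mathcal U$, fix $y$ satisfying the first two conditions and $e\ne0$ with $\sqrt2|\psi(e)|<\nu(y)$. For any $\xi$ with $\|\xi\|<\Delta-\epsilon$, put

$$w=sW(\xi),\qquad\zeta=\sqrt{9\Delta^2-\|\xi\|^2-\|w\|^2}. \tag{4.9}$$

Then $p=\xi$ and $x\in\mathcal U$.

Along a run, define

$$\delta_k=\ln(s_k/s_{k+1}),\qquad\theta_k=\ln(s_0/s_k),\qquad c^k=\Phi_{-\theta_k}(p^k).$$

As long as $s_j$ decreases, comparison with the integral of $s^{\beta-1}$ gives, for $\beta>0$,

$$\sum_{j=i}^k\delta_js_{j+1}^\beta\le s_i^\beta/\beta. \tag{4.10}$$

We prove by induction that

$$z^k\in\mathcal Z_\eta,\qquad0<\|r^k\|\le\nu_k,\qquad\rho_k=\rho_0. \tag{4.11}$$

This holds at $k=0$ for small $\eta$. Suppose it holds up to $k$. By Lemma 4.1, Lemma 3.2 applies to iterations $0,\dots,k$. By (3.4), Lemmas 3.3 and 4.2 apply to these iterations as well. They give $\rho_{k+1}=\rho_0$ and

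$$0<\|r^{k+1}\|\le\tfrac{15}{16}\nu_k\le\nu_{k+1}.$$

They also give every condition in (4.3) at $z^{k+1}$, except for the bound on $\|\hat z^{k+1}\|$ and the inclusion $p^{k+1}\in D$.

For the former, (4.6) and (4.10) give $\|\hat z^{k+1}\|=3\Delta+O(s_0)$. For the latter, (4.6) and the Lipschitz bound on the flow give, for $j\le k$,

$$\|c^{j+1}-c^j\|\le(s_0/s_{j+1})^{1/4}\,\|p^{j+1}-\Phi_{\delta_j}(p^j)\|=O\big(s_0^{1/4}\delta_js_{j+1}^{3/4}\big).$$

Hence, by (4.10),

$$\|c^{k+1}-c^i\|=O\big(s_0^{1/4}s_i^{3/4}\big),\qquad0\le i\le k. \tag{4.12}$$

In particular, $\|c^{k+1}-\xi^0\|=O(s_0)\le\epsilon$. So $c^{k+1}\in D$, and therefore $p^{k+1}\in D$. None of the constants depends on $k$, so one choice of $\eta$ serves for the whole induction. This proves (4.11). Item (1) follows, where the rank statement uses (2.6) and Lemma 4.1.

By Lemma 3.3(2) and (4.4), $s_k=O(k^{-1/4})$. Thus $\theta_k\to\infty$ and $\delta_k\to0$. By (4.12), $c^k$ converges to a point $\xi^*$ with $\|\xi^*-\xi^0\|\le\epsilon$, and

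$$\|\xi^k-\Phi_{\theta_k}(\xi^*)\|\le s_k+(s_0/s_k)^{1/4}\|c^k-\xi^*\|=O(s_k^{1/2}).$$

This proves item (2).

Since $\delta_k\to0$ and $W$ is bounded on $D$, the limit set of $\{\xi^k\}$ is $\Omega(\xi^*)$. The components $y^k$, $w^k$ and $e_k$ tend to zero. By (4.6) and (4.10), $\|\hat z^k\|$ has a limit $\Lambda$. This gives (4.8). The only KKT point is the origin, so item (3) holds.

For item (4), let $\|\bar\xi\|<\Delta-2\epsilon$. Let $\xi^0$ range over the closed ball of radius $\epsilon$ about $\bar\xi$, and define $x^0$ by (4.9) with fixed $y$ and $e$. The matrices $R_k$ have full rank and $\alpha_k=1$, so each $c^k$ is continuous in $\xi^0$. The convergence of $c^k$ is uniform by (4.12). Hence $\xi^*(\xi^0)$ is continuous.

The map $\xi^0\mapsto\bar\xi+\xi^0-\xi^*(\xi^0)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\xi^*=\bar\xi$. □

Pulling the iterates back by the flow is a familiar way to shadow a sequence whose errors decay faster than the flow expands; see Benaïm and Hirsch [5].

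As an example, take $V(\xi)=(-\xi_2,\xi_1)$ and $\|\xi^0\|>\epsilon$. We obtain a polynomial problem with eight variables and five constraints on which every run from an open set has a circle of non-KKT points as its limit set. All runs in Theorem 4.3 satisfy (1.2) and Assumption 4.1 of [16].

## 5. A universal problem and the overall algorithm

In this section $t$ denotes time. We use the following result.

**Theorem 5.1** *(Bournez and Pouly [9, Theorem 1.3]) There is a fixed polynomial vector field $P$ such that, for all continuous functions $g:\Re\to\Re$ and $\varepsilon:\Re\to(0,\infty)$, the equation $\dot Y=P(Y)$ has a solution on $\Re$ with $|Y_1(t)-g(t)|\le\varepsilon(t)$ for all $t$.*

The other components of $Y$ may be unbounded. We replace them by components that tend to zero.

**Lemma 5.2** *For each $j\ge1$ there are an integer $\ell>j$, a polynomial vector field $V$ on $\Re^\ell$ and a polynomial $M$ with the following property. For every continuous $g:[0,\infty)\to\Re^j$ and every $\varepsilon_0>0$, there is a curve $\xi(t)$ such that, for all $t\ge0$,*

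$$M(\xi(t))>0,\qquad M(\xi(t))\,\dot\xi(t)=V(\xi(t)),\qquad\|\xi(t)-(g(t),0)\|\le\varepsilon_0\exp(-t).$$

*Proof.* Take $j$ independent copies of the equation in Theorem 5.1, and denote the combined system again by $\dot Y=P(Y)$. Let $X=SY$ collect the first components of the copies. Extend $g$ to $t<0$ by the value $g(0)$, and choose a solution with $\|X(t)-g(t)\|\le\frac12\varepsilon_0\exp(-t)$. Put

$$\omega=\frac{\varepsilon_0\exp(-t)}{4(1+\|Y\|^2)},\qquad H=\omega Y,\qquad\xi=(X,H,\omega).$$

Then $\|H\|+\omega\le\frac12\varepsilon_0\exp(-t)$, which gives the required estimate. Moreover,

$$\dot X=SP(Y),\qquad\dot\omega=-\omega\Big(1+\frac{2Y^TP(Y)}{1+\|Y\|^2}\Big),\qquad\dot H=\dot\omega Y+\omega P(Y).$$

After the substitution $Y=H/\omega$, the right sides are rational functions of $(H,\omega)$ that do not depend on $g$ or $\varepsilon_0$. Multiplying them by $M=\omega^i(\omega^2+\|H\|^2)$, for a large fixed integer $i$, gives a polynomial field $V$. □

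**Theorem 5.3** *For each $j\ge1$ there is one polynomial map $a$ such that the following hold for Algorithm 3.1 applied to (2.5) with $B_k=I$. The range-space steps may be the Cauchy steps, the Newton steps, or any standard steps that depend continuously on the infeasible iterate.*

*(a) For every continuum $C\subset\Re^j$, there is a run whose limit set is homeomorphic to $C$. If $C\subset\{\|X\|<\Delta\}$, the limit set can be taken to be the graph over $C$ given by (4.8) with $\Omega(\xi^*)=C\times\{0\}$.*

*(b) For every positive sequence $\varepsilon_k\to0$, there is a run converging to a point $x^\infty$ with $\|x^k-x^\infty\|\ge\varepsilon_k$ for all large $k$.*

*All these runs have the properties in Theorem 4.3(1), and none has a KKT limit point.*

*Proof.* Construct $a$ from the field of Lemma 5.2. Suppose that $\sup_t\|g(t)\|+\varepsilon_0<\Delta$, and let $\xi(t)$ be the curve in that lemma. Then $\Phi_\theta(\xi(0))=\xi(t(\theta))$, where

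$$\frac{dt}{d\theta}=\kappa_V\big(\Delta^2-\|\xi(t)\|^2\big)M(\xi(t)),\qquad t(0)=0.$$

The right side is positive, continuous and bounded in $t$. Hence $t(\theta)$ maps $[0,\infty)$ onto itself and $t(\theta)=O(\theta)$. By Theorem 4.3(4), applied with a small enough $\epsilon$, some run has $\xi^*=\xi(0)$. It remains to choose $g$.

(a) After a dilation we may assume that $C\subset\{\|X\|<\Delta\}$. Fix a base point in $C$. Since $C$ is compact and connected, for each $i\ge1$ there is a closed polygon through the base point that has its vertices in $C$, has edges shorter than $1/i$, and passes within $1/i$ of every point of $C$. Let $g$ traverse this polygon during $[i-1,i]$.

The limit set of $g$ is $C$, and $\sup_t\|g(t)\|\le\max_{X\in C}\|X\|<\Delta$. For small $\varepsilon_0$ we obtain $\Omega(\xi^*)=C\times\{0\}$, and Theorem 4.3(3) applies.

(b) Choose a continuous nonincreasing function $\Gamma:[0,\infty)\to(0,\Delta/2]$ that tends to zero and satisfies

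$$\Gamma(t)\ge\tfrac14\Delta\exp(-t)\ \text{ for all }t,\qquad\Gamma(k)\ge4\max\{\varepsilon_k,k^{-1/9}\}\ \text{ for all large }k.$$

Take $g=(\Gamma,0,\dots,0)$ and $\varepsilon_0=\Delta/8$. Then $\xi(t)\to0$ and $\|\xi(t)\|\ge\Gamma(t)/2$. By (4.8), the run converges to a point whose $\xi$-component is zero. Since $\theta_k=o(k)$, we have $t(\theta_k)\le k$ for large $k$. By (4.7),

$$\|\xi^k\|\ge\Gamma(k)/2-O(k^{-1/8})\ge\varepsilon_k$$

for all large $k$. □

Part (a) cannot be extended to other sets within this regime. A bounded sequence whose steps tend to zero always has a continuum as its limit set, and Lemma 4.8 of [16] shows that $d^k\to0$ under (1.2) and the assumptions made there. Thus compactness and connectedness are the only topological restrictions on the limit set.

We turn to the overall algorithm of [16]. It interrupts the inner algorithm when

$$\|(q^k+R_kv^k,\ r^k)\|_\infty<\epsilon_\mu\qquad\text{or}\qquad\|R_kr^k\|/\|r^k\|<\bar\epsilon. \tag{5.1}$$

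After the first test, it reduces $\epsilon_\mu$ and resumes from the current point and penalty parameter, until the final accuracy is reached. For problem (1.1), this continues the same run. The next result shows that these tests do not detect our examples.

**Proposition 5.4** *The set $\mathcal U$ in Theorem 4.3 can be chosen so that every run from it satisfies $\|q^k+R_kv^k\|\ge\Delta/8$ for all $k$. Hence neither test in (5.1) is ever met if $\epsilon_\mu\le\Delta/(8\sqrt n)$ and $\bar\epsilon\le1$.*

*Proof.* The case $k=0$ is clear, since $v^0=0$. Write $v^{k+1}=\lambda^k=(\lambda_1,\tilde\lambda)$. Since $\alpha_k=1$, the $z$-part of the first equation in (2.4) reads

$$z^{k+1}+\psi(e_k)\,a'(z^k)^T\tilde\lambda=0.$$

By Lemma 4.1 and (3.4), $\psi(e_k)\tilde\lambda=O(1/s_k)$ and $z^{k+1}-z^k=O(s_k^2)$. By (3.4), the ratio $\beta_k=\psi(e_{k+1})/\psi(e_k)$ satisfies $|\beta_k|\le\frac{15}{16}+O(s_k^2)$.

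The $z$-part of $q^{k+1}+R_{k+1}v^{k+1}$ is therefore $(1-\beta_k)z^{k+1}+O(s_k)$. Its norm is at least $11\Delta/64-O(s_k)$, which exceeds $\Delta/8$ for small $\eta$. The second test is excluded by (2.7). □

This locates the gap in [16]. The analysis there bounds $R_k\lambda^k$ but not $\lambda^k$. So $q^k+R_k\lambda^k\to0$ implies neither $q^{k+1}+R_{k+1}\lambda^k\to0$ nor the existence of a multiplier at a limit point. The proof that $d^k\to0$ is not affected.

## 6. Local convergence

The clock alone gives a lower bound on the rate of convergence to the solution.

**Theorem 6.1** *Let $\gamma>0$, and apply Algorithm 3.1 with $B_k=I$ to*

$$\min\ \tfrac12(y_1^2+y_2^2+e^2)\quad\text{s.t.}\quad e+e^3=0,\quad(e+e^3)\big[(y_1^2-y_2^2)^2+\gamma y_2^4\big]=0. \tag{6.1}$$

*There is an open set of starting points, with the solution $x^*=0$ in its closure, from which every run with standard steps has $\alpha_k=1$ and $\rho_k=\rho_0$ for all $k$, and*

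$$\lim_{k\to\infty}k^{1/\gamma}\|x^k-x^*\|\in(0,\infty).$$

*Proof.* This is problem (2.5) with $z=y$ and $a=s$. Take the starting points with $0<y_1<\eta$, $0<|t|<\bar t$ and $0<\|h(x)\|<\nu(y)$.

For small $\eta$, Lemmas 3.2 and 3.3(1) show by induction that $0<\|r^k\|\le\nu_k$. Indeed, this bound gives $\|x^k\|\le3\eta$, and we have $\|\Pi(y^k)y^k\|\le3\eta$ and $s_k=O(\eta^4)$, so Lemma 3.2 applies at each step. Since $|e_k|\le\nu_k=o(\|y^k\|)$, the result follows from Lemma 3.3(4). □

Reaching distance $\varepsilon$ from the solution thus takes of order $\varepsilon^{-\gamma}$ iterations. The exponent is arbitrary, although the dimension and the degrees are fixed. Here $B_k$ is the exact Hessian at $(x^*,v^*)$, and the Newton range-space steps solve the linearized constraints exactly. Resetting $v^k$ to $v^*$ would change nothing, since $v^k$ does not enter the primal iteration. The cause is that the Jacobian has rank two at the iterates and rank one at $x^*$.

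We finally show that such a change of rank is an obstruction on every problem with analytic constraints that satisfies second-order sufficiency.

**Assumption 6.2**

*(1) Near a feasible point $x^*$ of (1.1), $f$ is twice continuously differentiable and $h$ is real analytic;*

*(2) $\mathcal J$ indexes a maximal linearly independent set of columns of $\nabla h(x^*)$, and $\nabla f(x^*)+\nabla h(x^*)v^*=0$ for some $v^*$ supported on $\mathcal J$;*

*(3) $B^*=\nabla^2f(x^*)+\sum_iv_i^*\nabla^2h_i(x^*)$ is positive definite on the null space of $\nabla h(x^*)^T$.*

An *admissible rule* assigns to each $x$ near $x^*$ a step $d_p$ and a symmetric matrix $B$ such that

$$\|d_p\|\le\kappa_2\|Rr\|,\qquad\|B\|\le\kappa_3,\qquad\bar d^TB\bar d\ge\beta\|\bar d\|^2\ \text{ whenever }R^T\bar d=0.$$

Here $\kappa_2$, $\kappa_3$ and $\beta$ are positive constants independent of $x$. These are the bounds used in the global analysis of [16]. Let $d(x)$ be the resulting solution of (2.4).

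**Theorem 6.3** *Suppose that Assumption 6.2 holds. An admissible rule with*

$$\|x+d(x)-x^*\|=o(\|x-x^*\|)\quad\text{as }x\to x^* \tag{6.2}$$

*exists if and only if $\nabla h$ has constant rank near $x^*$. If the rank is not constant near $x^*$, there is a sequence $\bar x^i\to x^*$, with $\bar x^i\ne x^*$, along which every admissible rule satisfies*

$$\|d(\bar x^i)\|=O(\|\bar x^i-x^*\|^2). \tag{6.3}$$

*Proof.* Sufficiency is essentially Theorem 6.4 of [16], and we give the short argument. If the rank is constant, the pseudoinverses of $R$ and $RR^T$ are continuous near $x^*$. So $B=B^*$ and $d_p=d^N=-(RR^T)^\dagger Rr$ form an admissible rule. With $\tilde x=x-x^*$, we have

$$r=R^T\tilde x+o(\|\tilde x\|),\qquad q+Rv^*=B^*\tilde x+o(\|\tilde x\|).$$

By (2.4), both $R^T(\tilde x+d)$ and the projection of $B^*(\tilde x+d)$ onto the null space of $R^T$ are $o(\|\tilde x\|)$. The first estimate controls the range-space component of $\tilde x+d$. The second then controls its null-space component, by positive definiteness. This gives (6.2).

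Now suppose that the rank is not constant in any neighborhood of $x^*$. Choose analytic local coordinates $(\xi,w)$ centered at $x^*$ with $w=h_{\mathcal J}(x)$, and regard $f$ and $h$ as functions of $(\xi,w)$. By Assumption 6.2,

$$\nabla_\xi h(0,0)=0,\qquad f(\xi,0)-f(0,0)\asymp\|\xi\|^2. \tag{6.4}$$

The rank of $\nabla h$ equals $|\mathcal J|$ plus the rank of $\nabla_\xi h$. Hence, for some $j$, the function $h_j(\xi,w)-h_j(0,w)$ is not identically zero near the origin. By analyticity, there are a vector $\bar w$ and an integer $l\ge0$ such that

$$h_j(\xi,t\bar w)-h_j(0,t\bar w)=t^lF(\xi,t). \tag{6.5}$$

Here $F$ is analytic, and $F_0=F(\cdot,0)$ vanishes at $0$ but not identically near $0$.

The Łojasiewicz inequality [17] states that $|F_0|^\vartheta\le c\|\nabla F_0\|$ near $0$, for some $c>0$ and $\vartheta\in(0,1)$. Fix a closed ball $\mathcal N$ about $0$ on which this inequality and (6.4) hold.

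Take $\hat\xi$ arbitrarily near $0$ with $F_0(\hat\xi)\ne0$. For small $t\ne0$, let $\xi_t$ be a solution of

$$\max\ F(\xi,t)^2\quad\text{s.t.}\quad\xi\in\mathcal N,\quad f(\xi,t\bar w)\le f(\hat\xi,t\bar w). \tag{6.6}$$

Along some sequence $t\to0$, the points $\xi_t$ converge to a point $\xi_0$. Since $\hat\xi$ is feasible in (6.6),

$$|F_0(\xi_0)|\ge|F_0(\hat\xi)|>0,\qquad f(\xi_0,0)\le f(\hat\xi,0).$$

Thus $\xi_0\ne0$, $\nabla F_0(\xi_0)\ne0$ and $\|\xi_0\|=O(\|\hat\xi\|)$. We can therefore fix $t\ne0$ in this sequence such that $\xi_t$ is a nonzero interior point of $\mathcal N$ and

$$\|\xi_t\|=O(\|\hat\xi\|),\qquad\|t\bar w\|\le\|\xi_t\|^2,\qquad\nabla_\xi(F^2)(\xi_t,t)\ne0.$$

The Fritz-John conditions for (6.6) now show that $\nabla_\xi f$ is a multiple of $\nabla_\xi F$ at this point. By (6.5), it is a multiple of $\nabla_\xi h_j$. Let $\bar x$ be the point with coordinates $(\xi_t,t\bar w)$. Then $\nabla f(\bar x)$ is a combination of $\nabla h_j(\bar x)$ and the columns of $\nabla h_{\mathcal J}(\bar x)$, so $q$ lies in the range of $R$ at $\bar x$. Also, by (6.4), $\|h(\bar x)\|=O(\|\bar x-x^*\|^2)$.

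Multiply the first equation of (2.4) by $(d-d_p)^T$. Since $d-d_p$ is orthogonal to the range of $R$, we get $(d-d_p)^TBd=0$. Hence $\beta\|d-d_p\|\le\kappa_3\|d_p\|$, and

$$\|d\|\le(1+\kappa_3/\beta)\,\kappa_2\|Rr\|=O(\|\bar x-x^*\|^2).$$

Letting $\hat\xi\to0$ gives a sequence satisfying (6.3), which rules out (6.2). □

Theorem 6.3 concerns a single step. At the points $\bar x^i$, the ratio of the new error to the old one tends to one, whatever step-size in $(0,1]$ is used. It does not assert that every problem of nonconstant rank has a slow infinite run.

## 7. Conclusion

A global error bound, polynomial data, a strongly convex objective and an affine feasible set do not ensure convergence of the null-space algorithm of [16]. Even with unit steps and a fixed penalty parameter, its limit set can have the topological type of any continuum in a Euclidean space. Locally, for analytic equality constraints under second-order sufficiency, constant rank is exactly the condition under which an admissible rule can be uniformly superlinear.

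The constructions have two limitations. First, the starting points in Theorem 5.3 need not form an open set, unlike those in Theorems 4.3 and 6.1, and the universal problem inherits a large dimension from [9]. Second, we use exact arithmetic and the exact null space, as the analysis in [16] does. In problem (2.5), all singular values of the Jacobian but one are $O(\|h(x)\|)$ on bounded sets, so the examples do not apply to methods that discard small singular values, such as [14, 21]. Our results show that removing only exactly dependent gradients is not enough.
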